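# Sharp Dimension-Free Stability of Convex Chance Constrained Problems under Sampling in Uniformly Convex Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Stability results for chance constraints usually measure perturbations by a discrepancy distance. In infinite dimensions, the discrepancy between a distribution and its empirical measure may decay slowly or not at all. We show that optimal values nevertheless converge at a dimension-free rate. Besides the usual semicontinuity, we assume a log-concave distribution on a separable Banach space, jointly quasiconcave constraints, a bounded closed convex admissible set, a convex objective and an interior Slater point. For decisions in a Hilbert space, $n$ observations then give an error of order $n^{-1/3}$. For a strongly convex objective the order is $n^{-1/2}$, and solutions converge in norm with order $n^{-1/4}$. Corresponding rates hold in uniformly convex spaces of power type, and none of them can be improved uniformly over the problem class. We also extend the stability theorem of Farshbaf-Shaker, Henrion and Hömberg to the Prokhorov metric and to infinite-dimensional random parameters.

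**Keywords** Chance constraints · Stability · Empirical measures · PDE constrained optimization

**Mathematics Subject Classifications (2020)** 90C15 · 90C31 · 49J20

## 1 Introduction

In optimal control under uncertainty, one often requires a random state to respect a bound on a whole domain with high probability. After eliminating the state, this leads to a problem

$$\min_{u\in U_0}\{f(u)\mid \mathbb P(g(u,\xi,x)\ge0\ \ \forall x\in C)\ge p\},\tag{1}$$

in which the decision $u$ belongs to a Banach space $U$ and the index set $C$ is infinite. The distribution $\mu$ of $\xi$ is typically accessible only through observations $\xi_1,\dots,\xi_n$. It is then replaced by their empirical measure $\mu_n$, and one has to estimate the resulting error.

For finite-dimensional decisions there is a quantitative stability theory [11, 21, 24], recently complemented by results on Rockafellian relaxations [27]. Sample size estimates are also known [6, 16]. They involve the number of decision variables, the number of inequalities or a similar measure of complexity. The result closest to ours is due to Farshbaf-Shaker, Henrion and Hömberg [8, Theorem 1]. For reflexive $U$, a log-concave density on $\mathbb R^s$ and jointly quasiconcave $g$, they prove qualitative stability of (1) in a discrepancy distance, under a Slater condition. Later work in infinite dimensions includes estimators of probability functions [12, 28] and consistency for almost sure constraints [10].

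A discrepancy compares two measures on all sets generated by the constraints. With infinite-dimensional decisions, these can be essentially all convex sets. For $s\ge4$, the discrepancy between $\mu$ and $\mu_n$ then has order $n^{-2/(s+1)}$ [14], and for a random field it may equal one for every $n$ (Example 1). Hence, even a Lipschitz version of [8, Theorem 1] would suffer from the curse of dimension.

The aim of this paper is to show that optimal values do not. Our main result, Theorem 2, gives the rate $n^{-1/(q+1)}$ if $U$ is uniformly convex of power type $q$. If the objective has the same uniform convexity, the rates are $n^{-1/q}$ for values and $n^{-1/q^2}$ for solutions. No dimension or entropy enters the constants. In addition to the hypotheses of [8], we require uniform convexity of $U$, convexity of $f$ and an interior form of the Slater condition. These hold in the control problem of [8] if its cost is convex and $C$ is compact. Theorem 3 shows that the rates are sharp.

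For expectation objectives, it is known that sampling can succeed without uniform convergence [9, 17, 26]. Dimension-free margin bounds for constraints of a special structure appear in [15]. In (1), the sampled problem is nonconvex and each observation may impose an arbitrary convex constraint. We treat it by a multiscale counting argument with three borrowed ingredients: the potential argument behind the perceptron bound [18] and dimension-free Helly theorems [1, 13], the encoding of an online procedure by its mistakes [4], and chaining for martingales [22].

Section 2 provides two estimates for probability functions. Section 3 contains the stability results and the proof of their sharpness, and Section 4 applies them to a control problem. Three auxiliary lemmas are deferred to the Appendix.

## 2 Estimates for Probability Functions and Their Empirical Counterparts

Throughout, $U$ is a Banach space, $Z$ is a separable Banach space with open unit ball $\mathbb B$, and $C$ is an arbitrary set. Moreover, $g:U\times Z\times C\to\mathbb R$ and $p\in(0,1)$. We put

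$$\Gamma:=\{(u,z)\mid g(u,z,x)\ge0\ \ \forall x\in C\},\qquad H(u):=\{z\mid (u,z)\in\Gamma\}.$$

The sets $H(u)$ are assumed to be Borel, so that (1) makes sense for every distribution. If the $g(\cdot,\cdot,x)$ are quasiconcave, then $\Gamma$ is convex.

A Borel probability measure $\mu$ on $Z$ is *log-concave* if $\mu(E)\ge\mu(A)^{1-\lambda}\mu(B)^\lambda$ for all $\lambda\in(0,1)$ and all Borel sets with $E\supseteq(1-\lambda)A+\lambda B$. Examples are measures with a log-concave density on $\mathbb R^s$ [20] and Gaussian measures on $Z$ [5].

Let $V$ be either $\{0\}$ or the open unit ball of $U$. For $t>0$ we define the open sets

$$H_t(u):=\bigcup_{v\in V}H(u+tv)+t\mathbb B.\tag{2}$$

We use the Slater condition in the following form: there are $\hat u\in U$, $r>0$ and a Borel set $B\subseteq Z$ such that

$$(\hat u+rV)\times(B+r\mathbb B)\subseteq\Gamma,\qquad \mu(B)\ge\hat p>p.\tag{3}$$

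With these data we associate

$$\Lambda:=\max\Big\{\frac1r,\frac{2}{p\log(\hat p/p)}\Big\},\qquad t_0:=\min\Big\{\frac p2,\frac1{2\Lambda}\Big\},\qquad u^\lambda:=(1-\lambda)u+\lambda\hat u.\tag{4}$$

The first estimate rests on the classical device of moving towards a Slater point [23].

**Proposition 1** *Let $\Gamma$ be convex, let $\mu$ be log-concave and assume (3). For $u\in U$, $t\in(0,t_0]$ and $\lambda:=\Lambda t$, the following holds.*

1. *If $\mu(H_t(u))\ge p-t$, then $\mu(H(u^\lambda))\ge p$.*
2. *If $\mu(H(u))\ge p$, then there is a closed set $E$ with $E+t\mathbb B\subseteq H(u^\lambda)$ and $\mu(E)\ge p+t$.*

*Proof* Let $z=z'+te$ with $z'\in H(u+tv)$, $v\in V$ and $e\in\mathbb B$, and let $b\in B$. Put $\theta:=(1-\lambda)t/\lambda$, so that $\theta\le r$. By (3) and convexity,

$$(u^\lambda,(1-\lambda)z+\lambda b)=(1-\lambda)(u+tv,z')+\lambda(\hat u-\theta v,b+\theta e)\in\Gamma.$$

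Hence $H(u^\lambda)\supseteq(1-\lambda)H_t(u)+\lambda B$. Under the hypothesis of 1., this gives

$$\mu(H(u^\lambda))\ge(p-t)^{1-\lambda}\hat p^{\lambda}\ge(p-t)(1+\lambda\log(\hat p/p))\ge p.$$

For 2., the set $E:=\{z\mid z+t\mathbb B\subseteq H(u^\lambda)\}$ is closed. It contains $(1-\lambda)H(u)+\lambda B$ because $\lambda r\ge t$. Thus $\mu(E)\ge p^{1-\lambda}\hat p^\lambda\ge p+t$. □

We call $U$ *$q$-uniformly convex*, where $q\ge2$, if for some $\kappa>0$

$$\Big\|\frac{u+v}2\Big\|^q\le\frac{\|u\|^q+\|v\|^q}2-\kappa\|u-v\|^q\qquad\forall u,v\in U.\tag{5}$$

Hilbert spaces satisfy (5) with $q=2$, and the spaces $L^k$, $1<k<\infty$, satisfy it with $q=\max\{2,k\}$ [2]. Every superreflexive space has an equivalent norm of this kind [19].

The next proposition is the key step. It bounds the largest value of an empirical probability function without comparing it pointwise with its expectation. We write $d$ for the point-to-set distance, with $d(v,\emptyset)=\infty$.

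**Proposition 2** *Assume (5), and let $D\subseteq U$ be a nonempty convex subset of a ball of radius $R$. Let $K_1,\dots,K_n$ be independent copies of a random convex set $K\subseteq U$ taking countably many values. Suppose that, for some $a\ge0$ and $b>0$,*

$$\mathbb P(d(v,K)<t)\le a+bt\qquad\forall v\in D\ \ \forall t>0.\tag{6}$$

*Then, for each $\tau\ge1$, with probability at least $1-e^{-\tau}$,*

$$\max_{u\in D}\frac{\#\{i\mid u\in K_i\}}n\le a+c_0\left[\Big(\frac{(bR)^q}{n}\Big)^{\frac1{q+1}}+\sqrt{\frac\tau n}\right],\tag{7}$$

*where $c_0$ depends only on $q$ and $\kappa$.*

*Proof* After a translation and a dilation, we may assume that the ball is centered at zero and that $b=1$. Passing to closures preserves (6), so we may also take $D$ and $K$ to be closed.

Let $\eta\in(0,1/2)$ be an absolute constant, to be fixed in Step 2. Let $\varepsilon=2^{-J}$ be the smallest integer power of two such that

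$$\varepsilon\ge\Big(\frac{R^q}{2\kappa\eta n}\Big)^{\frac1{q+1}}\qquad\text{and}\qquad\varepsilon\ge\frac1\eta\sqrt{\frac\tau n}.$$

It suffices to bound the left-hand side of (7) by $a+3\varepsilon$. This is trivial unless $J\ge1$. Put

$$N:=n\varepsilon,\qquad t_j:=2^{-j},\qquad m_j:=2nt_j,\qquad k_j:=\eta N4^{j-J}\qquad(1\le j\le J).$$

Since $q\ge2$, we have

$$\frac{R^q}{2\kappa t_j^q}\le\eta N\Big(\frac\varepsilon{t_j}\Big)^q\le k_j,\qquad\sum_{j=1}^Jk_j\le N.\tag{8}$$

For a nonempty closed convex set $S$, let $v(S)$ be its element of least norm. Applying (5) to $v(S)$ and $v'\in S$ yields

$$\|v'\|^q\ge\|v(S)\|^q+2\kappa\|v'-v(S)\|^q\qquad\forall v'\in S.\tag{9}$$

*Step 1: a family of procedures.* Fix sets $W_1,\dots,W_J\subseteq\mathbb N$. Start with $S_1=\dots=S_J=D$ and process $i=1,\dots,n$ in order, according to two rules.

- The index $i$ is *rejected at level $j$* if $j$ is the smallest number with $d(v(S_j),K_i)\ge t_j$. If there is no such number, nothing happens.
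- Suppose that $i$ is the $l$-th index rejected at level $j$. If $l\in W_j$ and $S_j\cap K_i\ne\emptyset$, then $S_j$ is *updated* to $S_j\cap K_i$. All other sets remain unchanged.

Let $X_j$ be the number of indices rejected at level $j$. Let $Q_j$ be the sum over $i$ of the conditional probabilities, given $K_1,\dots,K_{i-1}$, that $i$ is rejected at level $j$. Both quantities depend only on the sample and on $W_1,\dots,W_j$. They are measurable because $K$ takes countably many values.

When $i$ is processed, the point $v(S_j)\in D$ is determined by the preceding observations. If $i$ is not rejected at any level up to $j$, then $d(v(S_j),K_i)<t_j$. Therefore (6) gives

$$Q_1+\dots+Q_j\ge n(1-a-2^{-j})\qquad(0\le j\le J),\tag{10}$$

the case $j=0$ being trivial.

*Step 2: a union bound.* Call $W_j$ *admissible* if it has at most $k_j$ elements, none of which exceeds $m_j$. The number of such sets is at most $(em_j/k_j)^{k_j}$, a bound valid for all real $0<k_j\le m_j$. We have $m_j/k_j=(2/\eta)8^{J-j}$, and $\log(ey)\le6y^{1/6}$ for $y\ge1$. Hence, the logarithm of the number of admissible tuples $(W_1,\dots,W_j)$ is at most

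$$\sum_{l\le j}7\eta^{5/6}N2^{-3(J-l)/2}\le E_j:=11\eta^{5/6}N2^{-3(J-j)/2}.$$

Put $x_j:=E_j+\tau+j$ and $e_j:=2\sqrt{m_jx_j}+x_j$. We apply Lemma 2 in the Appendix to each $j$ and each admissible tuple $(W_1,\dots,W_j)$. Outside an event of probability at most $\sum_je^{-\tau-j}\le e^{-\tau}$, all of them satisfy

$$X_j\le m_j\ \Longrightarrow\ Q_j\le X_j+e_j.\tag{11}$$

Next, $\sqrt{m_jE_j}=\sqrt{22}\,\eta^{5/12}N2^{-(J-j)/4}$. With an absolute constant $c$, the choice of $\varepsilon$ also gives

$$\sum_{j=1}^J\sqrt{m_j(\tau+j)}\le c\sqrt{n\tau}\le c\eta N,\qquad\sum_{j=1}^J(\tau+j)\le\tau2^{J+1}\le2\eta^2N.$$

Consequently, $\sum_je_j\le c'\eta^{5/12}N$ with an absolute constant $c'$. We fix $\eta$ so small that $\sum_je_j\le N$.

*Step 3: excluding a point that lies in too many sets.* Fix a sample for which all implications (11) hold. Suppose that, for some $u\in D$, the set $I:=\{i\mid u\in K_i\}$ has more than $na+3N$ elements.

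Run the procedure with a modified rule: a rejected index causes an update exactly if it belongs to $I$. Then $u\in S_j$ at all times, so no intersection is empty. By (9), each update at level $j$ increases $\|v(S_j)\|^q\in[0,R^q]$ by at least $2\kappa t_j^q$. By (8), there are at most $k_j$ such updates.

Let $W_j\subseteq\{1,\dots,X_j\}$ record which rejections at level $j$ caused an update. The procedure of Step 1 with these sets reproduces the present run, and $W_j$ is admissible as soon as $X_j\le m_j$. Every rejected index either lies outside $I$ or causes an update. Hence

$$X_1+\dots+X_J\le n-\#I+N<n(1-a)-2N.\tag{12}$$

We show by induction that $X_j\le m_j$ for all $j$. If this holds at all levels below $j$, then $W_1,\dots,W_{j-1}$ are admissible, and (10) and (11) yield

$$X_1+\dots+X_{j-1}\ge n(1-a-2t_j)-N.$$

Subtracting from (12) gives $X_j\le2nt_j=m_j$, as desired.

Thus (11) applies at every level. Together with (10), it gives

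$$X_1+\dots+X_J\ge n(1-a-\varepsilon)-N=n(1-a)-2N,$$

which contradicts (12). □

## 3 Stability Results for Chance Constrained Optimization Problems

For a Borel probability measure $\nu$ on $Z$, we denote the feasible set, the optimal value and the solution set of (1) by

$$\Phi(\nu):=\{u\in U_0\mid\nu(H(u))\ge p\},\qquad\phi(\nu):=\inf_{\Phi(\nu)}f,\qquad\Psi(\nu):=\{u\in\Phi(\nu)\mid f(u)=\phi(\nu)\}.$$

We consider the discrepancy

$$\alpha(\nu_1,\nu_2):=\sup_{u\in U_0}|\nu_1(H(u))-\nu_2(H(u))|,$$

which does not exceed the distance used in [8]. We also use the Prokhorov metric $\pi(\nu_1,\nu_2)$. It is the infimum of all $t>0$ such that $\nu_1(A)\le\nu_2(A+t\mathbb B)+t$ and $\nu_2(A)\le\nu_1(A+t\mathbb B)+t$ for all Borel sets $A$, and it metrizes weak convergence [7, Chapter 11].

Perturbations will be measured by $\Delta:=\min\{\alpha,\pi\}$. Let $\Delta(\nu_1,\nu_2)<t$, let $u\in U_0$, and let $E$ be a Borel set with $E+t\mathbb B\subseteq H(u)$. Whichever distance realizes the minimum, we have

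$$\nu_1(E)-t\le\nu_2(H(u))\le\nu_1(H(u)+t\mathbb B)+t.\tag{13}$$

### 3.1 Deterministic Perturbations

**Theorem 1** *Let $U$ be reflexive and assume the following.*

1. *$\mu$ is log-concave.*
2. *The $g(\cdot,\cdot,x)$ are quasiconcave.*
3. *The $g(\cdot,z,x)$ are weakly sequentially upper semicontinuous.*
4. *$U_0$ is convex and closed, with diameter at most $R_0<\infty$.*
5. *$\mu(\operatorname{int}H(\hat u))>p$ for some $\hat u\in U_0$.*
6. *$f:U\to\mathbb R$ is weakly sequentially lower semicontinuous.*

*Then there are $\varepsilon,L>0$ such that, whenever $\Delta(\mu,\nu)<\varepsilon$, the set $\Psi(\nu)$ is nonempty and the Hausdorff distance between $\Phi(\nu)$ and $\Phi(\mu)$ is at most $L\Delta(\mu,\nu)$.*

*With respect to $\Delta$, the function $\phi$ is lower semicontinuous at $\mu$. If $f$ is convex or upper semicontinuous in norm, then $\phi$ is continuous at $\mu$, and each weakly open set containing $\Psi(\mu)$ contains $\Psi(\nu)$ for small $\Delta(\mu,\nu)$. If $f$ is convex, then $|\phi(\nu)-\phi(\mu)|\le L\Delta(\mu,\nu)$ whenever $\Delta(\mu,\nu)<\varepsilon$.*

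*Proof* The closed sets $\{z\mid z+r\mathbb B\subseteq H(\hat u)\}$ increase to $\operatorname{int}H(\hat u)$ as $r\downarrow0$. Hence (3) holds with $V=\{0\}$. Let $\Delta(\mu,\nu)<t\le t_0=:\varepsilon$ and $\lambda:=\Lambda t$. Proposition 1 and (13) give

$$u\in\Phi(\nu)\Longrightarrow u^\lambda\in\Phi(\mu),\qquad u\in\Phi(\mu)\Longrightarrow u^\lambda\in\Phi(\nu).\tag{14}$$

As $\|u^\lambda-u\|\le\Lambda R_0t$, the Hausdorff estimate follows. Moreover, $\hat u\in\Phi(\nu)$, so $\Psi(\nu)\ne\emptyset$ by Lemma 1.

Let $\Delta(\mu,\nu_k)<t_k\to0$, $\lambda_k:=\Lambda t_k$ and $u_k\in\Psi(\nu_k)$. Every subsequence of $(u_k)$ has a weakly convergent subsequence. The corresponding points $u_k^{\lambda_k}\in\Phi(\mu)$ have the same weak limit, which lies in $\Phi(\mu)$ by Lemma 1. With 6., we obtain $\liminf\phi(\nu_k)\ge\phi(\mu)$.

If $f$ is convex or upper semicontinuous in norm, then for $u_*\in\Psi(\mu)$,

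$$\limsup\phi(\nu_k)\le\limsup f(u_*^{\lambda_k})\le\phi(\mu).$$

The weak limits above then belong to $\Psi(\mu)$. Consequently, no subsequence of $(u_k)$ can stay outside a weakly open set containing $\Psi(\mu)$.

For convex $f$, (14) yields $\phi(\nu)\le(1-\lambda)\phi(\mu)+\lambda f(\hat u)$, and likewise with $\mu$ and $\nu$ exchanged. Since $\lambda\le1/2$, we get $|\phi(\nu)-\phi(\mu)|\le2\lambda(f(\hat u)-\phi(\mu))$. Now let $t\downarrow\Delta(\mu,\nu)$. □

If $Z=\mathbb R^s$ and $\mu$ has a density, then boundaries of convex sets are null, and 5. just means $\mu(H(\hat u))>p$. Thus Theorem 1 contains [8, Theorem 1].

### 3.2 Perturbations Caused by Sampling

Let $\mu_n$ be the empirical measure of $n$ independent observations $\xi_1,\dots,\xi_n$ with law $\mu$. Since $\pi(\mu,\mu_n)\to0$ almost surely [7, Theorem 11.4.1], Theorem 1 applies to it. To obtain rates, we strengthen 5. to

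$$\mathbb P((\hat u,\xi)\in\operatorname{int}\Gamma)>p\qquad\text{for some }\hat u\in U_0.\tag{15}$$

For continuous $g$ and compact $C$, this follows from $\mathbb P(g(\hat u,\xi,x)>0\ \forall x\in C)>p$.

From now on, $V$ is the open unit ball of $U$. As in the last proof, (15) implies (3) for some $r$ and $\hat p$. We fix these numbers, a solution $u_*\in\Psi(\mu)$ and a bound $G\ge f(\hat u)-\phi(\mu)$. A statement is said to hold with probability at least $\beta$ if it holds on a measurable event of at least that probability.

**Proposition 3** *Assume the hypotheses of Theorem 1, (5) and (15). Let $F:U_0\to\mathbb R$ be convex, with $F\ge\phi(\mu)$ on $\Phi(\mu)$ and $F(\hat u)\le\phi(\mu)+G$. Let $R,\sigma>0$ and $\tau\ge1$ satisfy*

$$t:=\frac{4(5+c_0)}p\left[\sigma+\Big(\frac{R^q}n\Big)^{\frac1{q+1}}+\sqrt{\frac\tau n}\right]\le t_0.$$

*Then, with probability at least $1-e^{-\tau}$, the inequality*

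$$F(u)\ge\phi(\mu)-2\Lambda Gt$$

*holds for all $\nu$ with $\Delta(\mu_n,\nu)<\sigma$ and all $u\in\Phi(\nu)$ with $\|u-u_*\|\le R$.*

*Proof* We have to show that $\Phi(\nu)$ does not meet the convex set

$$D:=\{u\in U_0\mid\|u-u_*\|\le R,\ F(u)<\phi(\mu)-2\Lambda Gt\},$$

which we may assume to be nonempty. Define

$$\omega(y):=\sup_{u\in D}\mu(H_y(u))\qquad(y>0).$$

This function is nondecreasing. It is also log-concave, because $\mu$ is log-concave, $D$ is convex and the multifunction $(u,y)\mapsto H_y(u)$ has a convex graph.

For $u\in D$ and $\lambda:=\Lambda t\le1/2$, convexity of $F$ gives $F(u^\lambda)<\phi(\mu)$, whence $u^\lambda\notin\Phi(\mu)$. By Proposition 1, $\omega(t)\le p-t$. Lemma 3 therefore provides some $b\ge1$ with

$$\omega(y)\le p-pbt/4+by\qquad\forall y>0,$$

and $p-pbt/4\ge0$ follows by letting $y\downarrow0$.

By separability, there is a Borel map $T:Z\to Z$ with countable range and $\|Tz-z\|<\sigma$ for all $z$. The sets

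$$K(z):=\{u\in U\mid Tz\in H(u)+2\sigma\mathbb B\}$$

are convex, and there are countably many of them. If $d(v,K(z))<y$, then $z\in H_{y+3\sigma}(v)$. Hence $K(\xi)$ satisfies (6) with $a:=p-pbt/4+3b\sigma$.

On the other hand, $z\in H(u)+\sigma\mathbb B$ implies $u\in K(z)$. On the event of Proposition 2, relation (13) and $b\ge1$ thus give, for all $u\in D$,

$$\nu(H(u))\le\sigma+\frac{\#\{i\mid u\in K(\xi_i)\}}n\le p-b\left[\frac{pt}4-4\sigma-c_0\Big(\frac{R^q}n\Big)^{\frac1{q+1}}-c_0\sqrt{\frac\tau n}\right]<p.\qquad\square$$

We can now state the main result. The choice $\delta=0$ and $\nu=\mu_n$ covers plain sampling, while $\delta>0$ allows for inexact or corrupted observations.

**Theorem 2** *In addition to the hypotheses of Theorem 1, assume (5) and (15), and let $f$ be convex. Then there are $\varepsilon,L>0$, depending only on $p,\hat p,r,q,\kappa,R_0$ and $G$, with the following property. Let $n\in\mathbb N$, $\tau\ge1$ and $\delta\ge0$ satisfy $\delta+n^{-1/(q+1)}+\sqrt{\tau/n}\le\varepsilon$. With probability at least $1-3e^{-\tau}$, the following holds for all $\nu$ with $\Delta(\mu_n,\nu)\le\delta$.*

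1. *$\Psi(\nu)\ne\emptyset$, and*
$$|\phi(\nu)-\phi(\mu)|\le L\big(\delta+n^{-1/(q+1)}+\sqrt{\tau/n}\big).\tag{16}$$

2. *If, for some $m>0$,*
$$f\Big(\frac{u+v}2\Big)\le\frac{f(u)+f(v)}2-m\|u-v\|^q\qquad\forall u,v\in U_0,\tag{17}$$
*then, with a constant $L'$ that depends in addition on $m$,*
$$|\phi(\nu)-\phi(\mu)|+\sup_{u\in\Psi(\nu)}\|u-u_*\|^q\le L'\big(\delta+n^{-1/q}+\sqrt{\tau/n}\big).\tag{18}$$

*Proof* Put $\sigma:=\delta+\sqrt{\tau/n}$, so that $\Delta(\mu_n,\nu)<\sigma$. All values of $t$ used below are bounded by a constant multiple of $\sigma+n^{-1/(q+1)}$. We choose $\varepsilon$ so small that they do not exceed $t_0$.

Apply Proposition 1 to $u_*$ with $t=2\sigma$ and $\lambda=2\Lambda\sigma$. It gives a fixed closed set $E$ with $\mu(E)\ge p+2\sigma$ and $E+2\sigma\mathbb B\subseteq H(u_*^\lambda)$. By Hoeffding's inequality, $\mu_n(E)\ge p+\sigma$ with probability at least $1-e^{-\tau}$. On this event, (13) shows that $u_*^\lambda\in\Phi(\nu)$. Hence $\Psi(\nu)\neq\emptyset$ by Lemma 1, and

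$$\phi(\nu)\le\phi(\mu)+2\Lambda G\sigma.\tag{19}$$

Proposition 3 with $F=f$ and $R=R_0$ gives the lower bound in (16), outside a second event of probability at most $e^{-\tau}$.

Now assume (17) and define the convex function

$$F(u):=2f\big((u+u_*)/2\big)-f(u_*).$$

The set $\Phi(\mu)$ is convex by log-concavity, so $F\ge\phi(\mu)$ on $\Phi(\mu)$. By (17),

$$f(u)\ge F(u)+2m\|u-u_*\|^q\qquad\forall u\in U_0.\tag{20}$$

In particular, $F(\hat u)\le\phi(\mu)+G$.

Define radii by $R_k^q:=2^kn^{-1/q}$ for $k=1,2,\dots$, stopping at the first $k$ with $R_k\ge R_0$. All of them satisfy $R_k^q\le2\max\{1,R_0^q\}$. Apply Proposition 3 to $F$ with radius $R_k$ and with $\tau+k$ in place of $\tau$. The exceptional events have total probability at most $e^{-\tau}$. Since

$$(R_k^q/n)^{1/(q+1)}=2^{k/(q+1)}n^{-1/q},\qquad\sqrt{(\tau+k)/n}\le\sigma+\sqrt k\,n^{-1/q},$$

the corresponding value of $t$ is at most a constant multiple of $\sigma+2^{k/(q+1)}n^{-1/q}$.

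Given $u\in\Phi(\nu)$, take the smallest $k\ge1$ with $\|u-u_*\|\le R_k$. Then $\|u-u_*\|^q\ge(2^{k-1}-1)n^{-1/q}$. By (20) and Proposition 3, there is a constant $c$ such that

$$f(u)\ge\phi(\mu)+m\|u-u_*\|^q-c\sigma+\big[m(2^{k-1}-1)-c\,2^{k/(q+1)}\big]n^{-1/q}.$$

The bracket is bounded from below uniformly in $k$. Taking $u\in\Psi(\nu)$ and using (19), we obtain (18). □

Theorem 2 cannot be derived by estimating $\Delta(\mu,\mu_n)$ in Theorem 1. The following example, in the spirit of [9, 26], shows why.

*Example 1* Let $Z$ be a separable Hilbert space, and let $\mu$ be log-concave and concentrated on the unit ball. Let $(P_k,\varepsilon_k)$ enumerate all pairs in which $\varepsilon_k>0$ is rational and $P_k$ is a polytope with vertices in a fixed countable dense subset of that ball. Let $U_0$ be the closed unit ball of $U=\ell_2$, let $C=\mathbb N$, and put

$$g(u,z,k):=3(1-u_k)+\varepsilon_k-d(z,P_k).$$

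Condition (3) holds with $\hat u=0$, $r=1/4$ and $\hat p=1$. So Theorem 2 applies with $q=2$ to every continuous convex objective.

For the $k$-th unit vector $e_k$, a point $z$ of the unit ball lies in $H(e_k)$ exactly if $d(z,P_k)\le\varepsilon_k$. Approximating the convex hull of the sample by such sets, we find

$$\alpha(\mu,\mu_n)\ge1-\mu(\operatorname{conv}\{\xi_1,\dots,\xi_n\}).$$

For the uniform distribution on the ball of $\mathbb R^s$, the right-hand side has expectation of order $n^{-2/(s+1)}$ [3]. A volume estimate also gives $\pi(\mu,\mu_n)\ge c_sn^{-1/s}$.

If $Z$ is infinite-dimensional and $\mu$ is a nondegenerate Gaussian measure conditioned on the ball, then $\alpha(\mu,\mu_n)=1$ for every $n$. The same volume estimate, applied to finite-dimensional projections, shows that $\pi(\mu,\mu_n)$ decays more slowly than every power of $n$.

*Remark 1* With $f=0$, the last case of the example has sample solutions whose true probability $\mu(H(u))$ is arbitrarily small. Thus (16) cannot in general be supplemented by near-feasibility of all sample solutions. Their weak subsequential limits are still almost surely optimal, by the proof of Theorem 1.

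### 3.3 Sharpness of the Rates

The rates are already attained with finite-dimensional noise and affine constraints. In the Hilbert case, six random variables suffice.

**Theorem 3** *Let $q\ge2$, $p\in(0,1)$ and $U=\ell_q$. Let $\mu$ be the uniform distribution on the unit ball of $\mathbb R^s$, where $s>2q+1$. There are $c>0$ and problems satisfying the hypotheses of Theorem 2, with $C$ compact and $g$ continuous and affine in $(u,z)$, as follows.*

1. *For a sequence of problems with linear objectives, the $n$-th problem satisfies $\phi(\mu)-\phi(\mu_n)\ge cn^{-1/(q+1)}$ with probability tending to one.*
2. *For a single problem with linear objective, $\phi(\mu)-\phi(\mu_n)\ge cn^{-1/(q+1)}(\log n)^{-2}$ with probability tending to one.*
3. *For a sequence of problems with (17) and all large $n$, the $n$-th problem satisfies, with probability at least $1/2$,*
$$\phi(\mu)-\phi(\mu_n)\ge cn^{-1/q},\qquad\|u-u_*\|\ge n^{-1/q^2}\quad\forall u\in\Psi(\mu_n).$$

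*In 1. and 3., the data determining the constants in Theorem 2 do not depend on $n$.*

*Proof* *The problems.* Let $C$ be the unit sphere of $\mathbb R^s$. For $j\ge1$, choose a maximal $2^{-j}$-separated set $N_j\subseteq C$ and put

$$\beta_{j,y}(x):=\min\{1,\max\{0,3-2^j|x-y|\}\}\qquad(y\in N_j,\ x\in C).$$

Comparing volumes gives $\sum_y\beta_{j,y}\le7^s$. The spherical mean of $\beta_{j,y}$ is $O(2^{-j(s-1)})$.

Index the coordinates of $\ell_q$ by $0$ and the pairs $(j,y)$. Given weights $w_j\ge0$ with $\sum_jw_j\le1$, define

$$h_u(x):=u_0+\sum_jw_j\sum_{y\in N_j}u_{j,y}\beta_{j,y}(x),\qquad g(u,z,x):=h_u(x)-\langle x,z\rangle.$$

Let $f(u)$ be the spherical mean of $h_u$, and let $U_0$ be the closed ball of radius 2 about zero. We have $\|h_u\|_\infty\le(1+7^s)\|u\|$. Hence, for any choice of weights, (3) holds with $\hat u=2e_0$, $\hat p=1$ and $r=1/(2+7^s)$.

Urysohn's inequality [25] states that a compact convex set has at most the volume of the ball whose radius is the spherical mean of its support function. The support function of a nonempty $H(u)$ is at most $h_u$, so $\mu(H(u))^{1/s}\le f(u)$. It follows that $\phi(\mu)=\rho:=p^{1/s}$, with solution $u_*=\rho e_0$. We may take $G=2$.

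*A decision adapted to the sample.* Let $n$ be large, put $j=j(n):=\lfloor(\log_4n)/(q+1)\rfloor$, and suppose that $w_j>0$. Let $1/n\le\gamma\le(p/4)n^{-1/(q+1)}$.

The ball $\{|z|\le\rho+\gamma\}$ has probability at least $p+p\gamma$. The shell $\{\rho-\gamma<|z|\le\rho+\gamma\}$ has probability at most $2s\gamma$. By Hoeffding's inequality, with probability at least $1-2\exp(-2p^2n\gamma^2)$, the ball contains at least $pn$ observations and the shell at most $3sn\gamma$.

On this event, set $u_0:=\rho-\gamma$. For each $\xi_i$ in the shell, choose $y\in N_j$ within distance $2^{-j}$ of $\theta_i:=\xi_i/|\xi_i|$ and set $u_{j,y}:=2\gamma/w_j$. All other coordinates are zero.

Consider an observation $\xi_i$ in the shell. If $|x-\theta_i|<2^{-j}$, then $h_u(x)\ge\rho+\gamma\ge\langle x,\xi_i\rangle$. Otherwise, since $\gamma\le\rho4^{-j}/4$,

$$\langle x,\xi_i\rangle\le(\rho+\gamma)(1-4^{-j}/2)\le\rho-\gamma\le h_u(x).$$

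So $\xi_i\in H(u)$. Observations with $|\xi_i|\le\rho-\gamma$ lie in $H(u)$ as well, because $h_u\ge\rho-\gamma$.

The added coordinates contribute $O(n\gamma^22^{-j(s-1)})$ to $f(u)$. This is $o(\gamma)$, because $s>2q+1$ implies

$$n\gamma2^{-j(s-1)}=O\big(n^{1-(s+1)/(2q+2)}\big)\to0.$$

Thus, for large $n$ and some $c_1=c_1(s,q)$,

$$\mu_n(H(u))\ge p,\qquad f(u)\le\rho-\gamma/2,\qquad\|u-u_*\|^q\le c_1n\gamma^{q+1}w_j^{-q}.\tag{21}$$

*Assertions 1. and 2.* Take $\gamma:=c_2(w_j^q/n)^{1/(q+1)}$, where $0<c_2\le p/4$ and $c_1c_2^{q+1}\le1$. Then $u\in U_0$, and (21) gives $\phi(\mu_n)\le\rho-\gamma/2$. For 1., let $w_{j(n)}=1$ and let all other weights vanish. For 2., let $w_l=1/(2l^2)$ for all $l$. In both cases $n\gamma^2\to\infty$, and the assertions follow.

*Assertion 3.* Use the weights from 1. Apply Proposition 3 with $F=f$, $R^q=n^{-1/q}$, $\sigma=n^{-1/2}$ and $\tau=2$. There is a constant $c_3$ such that, for large $n$ and with probability at least $1-e^{-2}$,

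$$v\in\Phi(\mu_n),\ \ \|v-u_*\|\le n^{-1/q^2}\ \Longrightarrow\ f(v)\ge\rho-c_3n^{-1/q}.\tag{22}$$

Choose $A>4c_3$ with $2\exp(-2p^2A^2)\le1/4$, and put $\gamma:=An^{-1/q}$. The objective

$$\tilde f(v):=f(v)+\frac{\|v-u_*\|^q}{4c_1A^q}$$

satisfies (17) by (5). Its nominal value is $\rho$, attained at $u_*$.

For large $n$, the point in (21) lies in $U_0$ and satisfies $\tilde f(u)\le\rho-\gamma/4$. Hence, every minimizer $v$ of $\tilde f$ over $\Phi(\mu_n)$ satisfies $f(v)\le\rho-\gamma/4<\rho-c_3n^{-1/q}$. By (22), $\|v-u_*\|>n^{-1/q^2}$. The two events hold jointly with probability at least $3/4-e^{-2}>1/2$. □

Since each $\ell_q$ with $2\le q<\infty$ is reflexive, no positive exponent is valid for all reflexive spaces.

## 4 Application to a PDE Constrained Control Problem

Consider the boundary control problem of [8, Section 4], with state equation

$$-\nabla\cdot(k\nabla y)=\xi\ \text{ in }\mathcal O,\qquad k\,\partial_{\mathbf n}y+k_1y=u\ \text{ on }\partial\mathcal O.$$

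Here, $\mathcal O\subset\mathbb R^d$ with $d\in\{2,3\}$ is a bounded $C^{1,1}$ domain, $k$ is Lipschitz and uniformly positive, and $k_1>0$. Put $U:=H^{1/2}(\partial\mathcal O)$ and $Z:=L^2(\mathcal O)$. By $H^2$-regularity, the solution operator $Y:U\times Z\to C(\overline{\mathcal O})$ is linear and bounded (see [8, Section 4.1]).

For a compact set $C\subseteq\overline{\mathcal O}$ and a continuous bound $\bar y$, let

$$g(u,z,x):=\bar y(x)-Y(u,z)(x).$$

As in [8], the reduced objective $f$ is not perturbed. The source $\xi$ need not have a finite expansion. Instead, we allow each observation to be approximated by a Borel map $\Pi:Z\to Z$, such as a truncated expansion. We denote by $\nu_n$ the empirical measure of $\Pi\xi_1,\dots,\Pi\xi_n$.

**Theorem 4** *Let $\xi$ have a log-concave law $\mu$ on $L^2(\mathcal O)$. Let $U_0$ be bounded, closed and convex, and let $f$ be convex and continuous. Assume that, for some $\hat u\in U_0$,*

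$$\mathbb P(Y(\hat u,\xi)(x)<\bar y(x)\ \ \forall x\in C)>p.$$

*Then there are $\varepsilon,L>0$ with the following property. If $\delta\ge0$, $\mathbb P(\|\xi-\Pi\xi\|>\delta)\le\delta$, $\tau\ge1$ and $\delta+n^{-1/3}+\sqrt{\tau/n}\le\varepsilon$, then with probability at least $1-4e^{-\tau}$ the set $\Psi(\nu_n)$ is nonempty and*

$$|\phi(\nu_n)-\phi(\mu)|\le L\big(\delta+n^{-1/3}+\sqrt{\tau/n}\big).$$

*If $f$ is strongly convex, then $L$ can be chosen such that, on the same event,*

$$|\phi(\nu_n)-\phi(\mu)|+\sup_{u\in\Psi(\nu_n)}\|u-u_*\|^2\le L\big(\delta+\sqrt{\tau/n}\big).$$

*Proof* The Hilbert space $U$ satisfies (5) with $q=2$. The $g(\cdot,\cdot,x)$ are affine and continuous, so the $H(u)$ are closed and assumptions 2. and 3. of Theorem 1 hold. Compactness of $C$ and boundedness of $Y$ turn the strict inequality into (15).

By Hoeffding's inequality, with probability at least $1-e^{-\tau}$, the fraction of indices with $\|\xi_i-\Pi\xi_i\|>\delta$ is at most $\delta':=\delta+\sqrt{\tau/n}$. On this event, $\pi(\mu_n,\nu_n)\le\delta'$. Now apply Theorem 2 with $\delta'$ in place of $\delta$. □

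*Remark 2* The proof uses only linearity and boundedness of $Y$. It therefore applies to any linear state equation with Hilbert space controls whose solution operator is bounded into a space of continuous functions. No compactness or further smoothing is needed.

## 5 Conclusions

For the convex chance constrained problems considered here, the worst-case sampling error is governed by the uniform convexity of the decision space. It can be bounded independently of the dimension of the random parameter and the number of inequalities, even when the discrepancy does not tend to zero. Our lower bounds concern the sampled problem itself, and we do not know whether other estimators of the optimal value can do better. Constraints that are not jointly quasiconcave, such as those arising from random diffusion coefficients, are not covered by Theorem 2. Proposition 2 remains available for them whenever the constraints are convex in the decision and (6) can be verified.

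## Appendix

The first lemma is essentially [8, Lemma 4].

**Lemma 1** *Under the hypotheses of Theorem 1, $\Phi(\nu)$ is weakly sequentially compact for every $\nu$. If it is nonempty, then so is $\Psi(\nu)$.*

*Proof* Let $u_k\rightharpoonup u$ and $z\notin H(u)$. Then $g(u,z,x)<0$ for some $x$, so $z\notin H(u_k)$ for large $k$ by assumption 3. Fatou's lemma yields $\limsup\nu(H(u_k))\le\nu(H(u))$. Hence $\Phi(\nu)$ is a weakly sequentially closed subset of the weakly sequentially compact set $U_0$. The last assertion follows from assumption 6. □

The next lemma is a standard exponential martingale bound.

**Lemma 2** *Let $I_1,\dots,I_n$ be $\{0,1\}$-valued and adapted to a filtration $(\mathcal F_i)$. Put $P_i:=\mathbb E(I_i\mid\mathcal F_{i-1})$, $X:=\sum_iI_i$ and $Q:=\sum_iP_i$. Then, for all $m,x>0$,*

$$\mathbb P\big(X\le m,\ Q>X+2\sqrt{mx}+x\big)\le e^{-x}.$$

*Proof* Let $\theta:=\sqrt{x/m}$. Since $1-e^{-\theta}\ge\theta/(1+\theta)$,

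$$\mathbb E(e^{-\theta I_i}\mid\mathcal F_{i-1})=1-(1-e^{-\theta})P_i\le\exp\Big(-\frac{\theta P_i}{1+\theta}\Big).$$

Successive conditioning gives $\mathbb E\exp(\theta Q/(1+\theta)-\theta X)\le1$. By Markov's inequality, with probability at least $1-e^{-x}$,

$$Q\le(1+\theta)X+(1+1/\theta)x.$$

If $X\le m$, the right-hand side is at most $X+2\sqrt{mx}+x$. □

**Lemma 3** *Let $\omega:(0,\infty)\to[0,1]$ be nondecreasing and log-concave, and let $\omega(t)\le p-t$ for some $t\in(0,p)$. Then there is $b\ge1$ such that $\omega(y)\le p-pbt/4+by$ for all $y>0$.*

*Proof* Put

$$b:=\max\Big\{1,\ \sup_{y>t}\frac{\omega(y)-p}{y-t/2}\Big\}\le\frac2t.$$

For $y>t$, the assertion follows from this definition. For $pt/4\le y\le t$, it follows from $\omega(y)\le p$. For the remaining $y$, it suffices by monotonicity to show that $\omega(t/2)\le p-pbt/4$.

This is clear if $b=1$ or $\omega(t/2)=0$. Otherwise, take any $y>t$ with $\omega(y)>p$ and put $\theta:=(t/2)/(y-t/2)$. Then $t=(1-\theta)t/2+\theta y$, and

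$$p\ge\omega(t)\ge\omega(t/2)^{1-\theta}\omega(y)^\theta\ge\omega(t/2)\Big(\frac{\omega(y)}p\Big)^\theta\ge\omega(t/2)\big(1+\theta(\omega(y)-p)\big).$$

The last step uses $\log(\omega(y)/p)\ge\omega(y)-p$. Taking the supremum over these $y$ and recalling that $bt/2\le1$, we obtain

$$\omega(t/2)\le\frac{p}{1+bt/2}\le p\Big(1-\frac{bt}4\Big).\qquad\square$$
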